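\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\setlist[enumerate]{label=\upshape(\roman*),noitemsep}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Xb}{\overline{\mathcal{X}}}
\newcommand{\Hk}{\mathcal{H}_k}
\newcommand{\Ek}{\mathcal{E}_k}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Prob}{\mathcal{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Cb}{\mathcal{C}_b}
\newcommand{\Cz}{\mathcal{C}_0}
\newcommand{\dd}{\,\mathrm{d}}
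\newcommand{\supp}{\operatorname{supp}}
\newcommand{\ispd}{$\int$s.p.d.}

\title{Metrizing Weak Convergence\\ with Arbitrary Bounded Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine which bounded kernels have a maximum mean discrepancy (MMD) that
metrizes the weak convergence of Radon probability measures, on any completely
regular Hausdorff space. The characterization of \citet{simon23} requires a
locally compact space and RKHS functions that vanish at infinity. We remove both
assumptions: on a non-compact space, a bounded kernel metrizes weak convergence
if and only if it is continuous and is integrally strictly positive definite
when recentered at the embedding of any probability measure at infinity. We
deduce that every non-constant continuous radial kernel on an infinite
dimensional Hilbert space metrizes weak convergence. We also obtain an explicit
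spectral test for translation invariant kernels on $\R^d$ without singular
continuous spectrum. Finally, we prove that no test of that kind covers all
kernels: already on $\R$, the translation invariant kernels that metrize weak
convergence form a non-Borel set.
\end{abstract}

\section{Introduction}

The idea of comparing probability measures inside a reproducing kernel Hilbert
space (RKHS) goes back at least to \citet{guilbart78}, and is now a standard
tool of statistics and machine learning. A kernel $k$ sends a measure $\mu$ to a
function $f_\mu$ in its RKHS $\Hk$, the kernel mean embedding (KME) of $\mu$.
The maximum mean discrepancy (MMD) of two measures is
$d_k(\mu,\nu):=\|f_\mu-f_\nu\|_k$.

Because they are easy to estimate, MMDs are used for two-sample testing
\citep{gretton12}, for assessing and improving samplers \citep{liu26}, and
increasingly for data that are themselves functions or measures
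\citep{wynne22,ziegel24}. Many of these methods drive an MMD to $0$ and conclude
that one distribution approaches another. For that conclusion it is not enough
that $d_k$ tell distinct distributions apart. One needs convergence in $d_k$ to
agree with a familiar notion, and since empirical measures are involved, the
natural one is weak convergence. This leads to the question that we answer here.
\begin{quote}
Which bounded kernels, on which spaces, metrize the weak convergence of
probability measures?
\end{quote}

\subsection{Prior results, contributions and paper structure}

\citet{guilbart78} constructed metrizing kernels on separable metric spaces.
Sufficient conditions that cover the usual kernels on $\R^d$ were given by
\citet{sri10} and \citet{sri16}. On a compact space, a bounded kernel metrizes
weak convergence exactly when it is continuous and separates probability
measures. \citet{simon23} proved this, showed that it fails without compactness,
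contrary to a claim of \citet{simon18}, and established the following
substitute. Recall that $k$ is \emph{integrally strictly positive definite}
(\ispd) if its MMD separates all finite signed measures.

\begin{theorem}[{\citealp[Thm.~9]{simon23}}]\label{thm:old}
Let $\X$ be a locally compact, non-compact Hausdorff space and $k$ a bounded
measurable kernel with $\Hk\subset\Cz$. For $k$ to metrize weak convergence, it
is necessary and sufficient that $k$ be continuous and \ispd
\end{theorem}

To our knowledge this is still the most general characterization available. It
leaves three things open.

First, $\X$ must be locally compact, which excludes every infinite dimensional
normed space. On a separable Hilbert space, the Gaussian kernel is known to
separate probability measures \citep{wynne22} and even to be \ispd\
\citep{ziegel24}. But the results that turn separation into weak convergence on
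such spaces apply to sequences already known to be tight \citep{wynne22,barp24}.

Second, the RKHS functions must vanish at infinity. This fails for kernels with
an almost periodic component, and for the arcsine kernel of wide neural
networks. \citet{simon23} show that without this assumption, being \ispd\ is
neither necessary nor sufficient. Their extension of Theorem~\ref{thm:old}
concerns kernels that have the same MMD as a kernel with $\Hk\subset\Cz$. For
general kernels, \citet{barp24} give a sufficient condition for MMD convergence
to a fixed target to enforce tightness.

Third, one would like a test that can be read off the kernel. For translation
invariant kernels on $\R^d$ with $\Hk\subset\Cz$, Theorem~\ref{thm:old} gives
one: the spectral measure must have full support. Translation invariant MMDs in
general are described by \citet{modeste24}, and it is natural to look for a
spectral test that is valid for all the bounded ones.

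\paragraph{Contributions.}
Our main result, Theorem~\ref{thm:main}, removes both assumptions from
Theorem~\ref{thm:old}. We attach to $k$ a set $\Ek\subset\Hk$, which consists of
the embeddings of probability measures at infinity. A bounded continuous kernel
metrizes weak convergence if and only if it is \ispd\ after being recentered at
any point of $\Ek$. Theorem~\ref{thm:old} is the case $\Ek=\{0\}$.

We then treat the two main families of kernels that were not covered.
Theorem~\ref{thm:radial} characterizes the metrizing kernels of the form
$\varphi(\|Tx-Ty\|^2)$, where $T$ maps into a Hilbert space. In particular, the
Gaussian kernel needs no tightness assumption in infinite dimension.
Theorem~\ref{thm:stationary} shows that, for translation invariant kernels on
$\R^d$, the only obstruction besides a gap in the spectrum lies at frequency
$0$. It makes this obstruction explicit when there is no singular continuous
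spectrum. Finally, Theorem~\ref{thm:nonborel} shows that no Borel condition on
the spectral measure characterizes metrization in general. So the criterion of
Theorem~\ref{thm:main}, which quantifies over measures, cannot be replaced by a
closed-form test.

\paragraph{Paper structure.}
Section~\ref{sec:notation} collects definitions. Section~\ref{sec:target} studies
convergence to one target, and Section~\ref{sec:main} proves the main theorem.
Sections~\ref{sec:radial} and~\ref{sec:stationary} deal with radial and with
translation invariant kernels. Section~\ref{sec:nonborel} contains the
impossibility result, and Section~\ref{sec:conclusion} sums up.

\subsection{Notation, definitions, reminders}\label{sec:notation}

\paragraph{Notation.}
Throughout, $\X$ is a non-empty completely regular Hausdorff space. All metric
spaces and all locally compact Hausdorff spaces are of this kind. We write $\Cb$
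for the bounded continuous real functions on $\X$ and $\Cz$ for those that vanish
at infinity. We write $\M$ for the finite signed Radon measures, i.e.\ the finite
signed Borel measures whose variation is inner regular with respect to compact
sets, and $\Prob$ or $\Prob(\X)$ for the probability measures in $\M$. On a
Polish space, every finite Borel measure is Radon. We set $\mu(f):=\int f\dd\mu$
and denote by $T_\#\mu$ the image of $\mu$ under a map $T$.

\paragraph{Weak convergence.}
A net $(P_\alpha)$ in $\Prob$ converges weakly to $P\in\Prob$ if
$P_\alpha(f)\to P(f)$ for all $f\in\Cb$. Weak limits are unique. By the
portmanteau theorem \citep[Sec.~8.2]{bogachev07}, weak convergence is equivalent
to $\liminf P_\alpha(O)\ge P(O)$ for all open sets $O$. This has the following
consequence.
\begin{quote}
(S)\ \ If $T$ is a homeomorphism of $\X$ onto a subset of a completely regular
Hausdorff space, then $P_\alpha\to P$ weakly if and only if
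$T_\#P_\alpha\to T_\#P$ weakly.
\end{quote}

\paragraph{KMEs and MMDs.}
Kernels are real valued, symmetric and positive definite. Unless stated
otherwise they are bounded, $b^2:=\sup_xk(x,x)<\infty$, and measurable, in the
sense that each $k_x:=k(\cdot,x)$ is Borel. Then every $h\in\Hk$ is Borel and
$|h|\le b\|h\|_k$. So for $\mu\in\M$ there is a unique $f_\mu\in\Hk$ with
$\langle f_\mu,h\rangle_k=\mu(h)$ for all $h\in\Hk$. It satisfies
\[
f_\mu(y)=\mu(k_y)\qquad\text{and}\qquad
\|\mu\|_k^2:=\|f_\mu\|_k^2=\iint k(x,y)\dd\mu(x)\dd\mu(y).
\]
The kernel is \emph{\ispd} if $f_\mu=0$ implies $\mu=0$. It is
\emph{characteristic} if this holds for all $\mu$ with $\mu(\X)=0$ or,
equivalently, if $d_k$ separates $\Prob$. It \emph{metrizes weak convergence} if,
for all nets in $\Prob$, $d_k(P_\alpha,P)\to0$ is equivalent to weak convergence
to $P$. We write $\Hk+\R$ for the sums of an RKHS function and a constant.

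\paragraph{Compactifications.}
Let $k$ be continuous. A \emph{compactification} of $\X$ is a compact Hausdorff
space $\Xb$ that contains $\X$ as a dense subspace. We call it \emph{adapted} to
$k$ if every $k_x$ extends continuously to $\Xb$. The Stone--\v{C}ech
compactification is always adapted. We fix an adapted compactification; our
results hold whichever one is chosen.

Every $h\in\Hk$ is a uniform limit of linear combinations of the $k_x$, so it
has a continuous extension to $\Xb$, which we still call $h$. Hence every signed
Radon measure $R$ on $\Xb$ has an embedding $f_R\in\Hk$, defined by
$\langle f_R,h\rangle_k=R(h)$. We view $\Prob$ as a subset of the weakly compact
set $\Prob(\Xb)$, by identifying $P$ with $B\mapsto P(B\cap\X)$.

\section{Conditions for convergence to a single target}\label{sec:target}

One half of metrization is just continuity. This is due to \citet{guilbart78} on
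separable metric spaces and to \citet{simon23} on locally compact ones. We
include a proof that works in our setting.

\begin{lemma}\label{lem:cont}
Weak convergence of nets in $\Prob$ implies their convergence in $d_k$ if and
only if $k$ is continuous.
\end{lemma}

\begin{proof}
If the implication holds, apply it to Dirac masses. It shows that $x\mapsto k_x$
is norm continuous, so $k(x,y)=\langle k_x,k_y\rangle_k$ is continuous.

Conversely, let $k$ be continuous, so that $x\mapsto k_x$ is norm continuous.
Let $P_\alpha\to P$ weakly and $\epsilon>0$. Choose a compact set $K$ with
$P(K)\ge1-\epsilon$. Then choose an orthogonal projection $\Pi$ of finite rank
such that $r(x):=\|k_x-\Pi k_x\|_k\le\epsilon$ on $K$. We have $r\in\Cb$,
$r\le b$, and $\|f_Q-\Pi f_Q\|_k\le Q(r)$ for all $Q\in\Prob$. Since
$\Hk\subset\Cb$, we also have $\Pi f_{P_\alpha}\to\Pi f_P$. Therefore
$\limsup d_k(P_\alpha,P)\le2P(r)\le2(1+b)\epsilon$.
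\end{proof}

The other half can be examined one limit at a time.

\begin{lemma}\label{lem:target}
Let $k$ be bounded and continuous, and let $P\in\Prob$. The following are
equivalent.
\begin{enumerate}
\item Every sequence in $\Prob$ with $d_k(P_n,P)\to0$ converges weakly to $P$.
\item For every $f\in\Cb$, \ $P(f)=\sup\{P(h):h\in\Hk+\R,\ h\le f\}$.
\item Every net in $\Prob$ with $P_\alpha(h)\to P(h)$ for all $h\in\Hk$ converges
weakly to $P$.
\item The only $R\in\Prob(\Xb)$ with $f_R=f_P$ is $R=P$.
\end{enumerate}
\end{lemma}

If these conditions hold, we say that $k$ \emph{controls convergence to $P$}.
The topology of $d_k$ is determined by sequences. So by Lemma~\ref{lem:cont},
$k$ metrizes weak convergence if and only if it is continuous and controls
convergence to every $P\in\Prob$.

The ideas behind Lemma~\ref{lem:target} are classical. The link between
one-sided approximation and uniqueness of representing measures is the basis of
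Korovkin theory \citep[see][]{altomare10}. The separation argument is the duality
of moment problems \citep{isii62}, whose kernel version is due to \citet{zhu21}.
Extensions of RKHS functions to a compactification are also used by
\citet{ram26}, for sequential testing.

\begin{proof}
(i)$\Rightarrow$(ii). Let $f\in\Cb$ and $a<P(f)$. Let $C$ be the closure in
$\Hk\times\R$ of the convex set
\[
\{(f_Q,t): Q\in\Prob\text{ finitely supported},\ t\ge Q(f)\}.
\]
By (i), $(f_P,a)\notin C$. The Hahn--Banach theorem gives $g\in\Hk$ and
$s,c\in\R$ with
\[
P(g)+sa<c\le g(x)+st\qquad\text{for all }x\in\X\text{ and }t\ge f(x).
\]
Letting $t\to\infty$ shows that $s\ge0$. If $s=0$, integrating against $P$ gives
$P(g)<P(g)$. So $s>0$, and $h:=(c-g)/s$ satisfies $h\le f$ and $P(h)>a$.

(ii)$\Rightarrow$(iii). If $h\in\Hk+\R$ and $h\le f$, then
$\liminf P_\alpha(f)\ge\lim P_\alpha(h)=P(h)$. Hence
$\liminf P_\alpha(f)\ge P(f)$. Apply this to $f$ and $-f$.

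(iii)$\Rightarrow$(i) follows from $|P_n(h)-P(h)|\le\|h\|_k\,d_k(P_n,P)$.

(ii)$\Rightarrow$(iv). Let $f_R=f_P$ and let $f$ be continuous on $\Xb$. If
$h\in\Hk+\R$ and $h\le f$ on $\X$, then $h\le f$ on $\Xb$ by density, so
$R(f)\ge R(h)=P(h)$. Hence $R(f)\ge P(f)$. The same holds for $-f$, so $R=P$.

(iv)$\Rightarrow$(i). Every cluster point $R$ of $(P_n)$ in the compact space
$\Prob(\Xb)$ satisfies $R(h)=P(h)$ for all $h\in\Hk$, and thus equals $P$. So
$P_n\to P$ weakly on $\Xb$, and by (S) also on $\X$.
\end{proof}

\begin{remark}[Unbounded kernels]
The equivalence of (i) and (ii) extends to any measurable kernel with
$\Hk\subset L^1(P)$, such as an unbounded Stein kernel. In that case $f_P$
exists by the closed graph theorem. Following \citet{barp24}, define $d_k(Q,P)$
as the supremum of $|Q(h)-P(h)|$ over those $h$ in the unit ball of $\Hk$ whose
positive part is $Q$-integrable. The proof of (i)$\Rightarrow$(ii) only involves
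finitely supported $Q$, and the converse only involves functions $h$ that are
bounded above, so both remain valid.

\citet{barp24} show that tightness is enforced if for each $\epsilon>0$ there
are $h\in\Hk$ and a compact $K$ with
$P(h)-h\ge\mathbf 1_{\X\setminus K}-\epsilon$. On a locally compact space, this
sufficient condition is also necessary for (i). Indeed, apply (ii) to a function
$0\le f\le1$ with compact support $K$ and $P(f)>1-\epsilon$.
\end{remark}

\section{Necessary and sufficient condition for completely regular $\X$}
\label{sec:main}

Let $k$ be continuous. We say that $R\in\Prob(\Xb)$ is \emph{at infinity} if
$R(K)=0$ for every compact $K\subset\X$. We define the \emph{escape set} of $k$
by
\[
\Ek:=\{f_R:R\in\Prob(\Xb)\text{ is at infinity}\}\subset\Hk .
\]
It is non-empty exactly when $\X$ is not compact, since the Dirac mass at any
point of $\Xb\setminus\X$ is at infinity. For $e\in\Hk$, the kernel
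\emph{recentered at $e$} is
\[
k^e(x,y):=\langle k_x-e,k_y-e\rangle_k=k(x,y)-e(x)-e(y)+\|e\|_k^2 .
\]
Integrating twice gives
\begin{equation}\label{eq:recenter}
\|\mu\|_{k^e}=\|f_\mu-\mu(\X)\,e\|_k\qquad(\mu\in\M).
\end{equation}
So all the kernels $k^e$ define the same MMD on $\Prob$, although some may be
\ispd\ and others not. \citet{simon23} use recentering to build one of their
counterexamples. Our main theorem identifies the centers that matter.

\begin{theorem}\label{thm:main}
Let $\X$ be a non-compact, completely regular Hausdorff space. A bounded
measurable kernel $k$ metrizes weak convergence if and only if it is continuous
and satisfies one of the following equivalent conditions.
\begin{enumerate}
\item The kernel $k^e$ is \ispd\ for every $e\in\Ek$.
\item The kernel $k$ is characteristic, and $f_\mu\notin\Ek$ for every $\mu\in\M$
with $\mu(\X)=1$.
\item For all $f\in\Cb$, $P\in\Prob$ and $\epsilon>0$, there is $h\in\Hk+\R$ with
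$h\le f$ and $P(f-h)<\epsilon$.
\end{enumerate}
For compact $\X$, the same holds with (ii) and (iii).
\end{theorem}

\begin{remark}[On the scope of Theorem~\ref{thm:main}]
If $\X$ is compact, then $\Ek$ is empty and (ii) says that $k$ is
characteristic. In the setting of Theorem~\ref{thm:old}, the one-point
compactification is adapted, $\Ek=\{0\}$, and (i) says that $k$ is \ispd\ The two
known characterizations are thus instances of a single one. For such a kernel
$k$, the kernel $k+1$ is \ispd\ as soon as $k$ is characteristic, yet it need not
metrize weak convergence. The reason is that its escape set is the constant
function $1$, and recentering there gives back $k$.

The assumptions that remain are those needed to pose the question. Boundedness
makes every probability measure embeddable. Complete regularity says that the
weak topology on Dirac masses is the topology of $\X$.
\end{remark}

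The proof needs one more lemma, which splits off the mass at infinity. Some care
is needed because $\X$ may not be a Borel subset of $\Xb$.

\begin{lemma}\label{lem:split}
Every $R\in\Prob(\Xb)\setminus\Prob$ can be written as $R=\nu+mR_\infty$, where
$0<m\le1$, the measure $\nu\in\M$ is non-negative with mass $1-m$, and
$R_\infty\in\Prob(\Xb)$ is at infinity.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:split}]
Choose increasing compact sets $K_n\subset\X$ such that $R(K_n)$ tends to the
supremum of $R$ over the compact subsets of $\X$. Their union $S$ is Borel in
$\Xb$, and the restriction $\nu$ of $R$ to $S$ is a Radon measure on $\X$. For
compact $K\subset\X$ we have $R(K\setminus S)=0$, since otherwise
$R(K\cup K_n)$ would eventually exceed the supremum. As $R\notin\Prob$, the
number $m:=1-R(S)$ is positive. Take $R_\infty:=(R-\nu)/m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
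Continuity is necessary by Lemma~\ref{lem:cont}, so we assume it. By
\eqref{eq:recenter}, $k^e$ is \ispd\ if and only if $k$ is characteristic and
$f_\mu\ne e$ whenever $\mu(\X)=1$. So (i) and (ii) are equivalent when $\Ek$ is
non-empty. By Lemma~\ref{lem:target}, metrization is equivalent to (iii), and
also to the statement
\begin{equation}\label{eq:unique}
P\in\Prob,\quad R\in\Prob(\Xb),\quad f_R=f_P\qquad\Longrightarrow\qquad R=P .
\end{equation}
It remains to show that \eqref{eq:unique} is equivalent to (ii).

Assume (ii), and let $f_R=f_P$. If $R\notin\Prob$, write $R=\nu+mR_\infty$ as in
Lemma~\ref{lem:split}. Then $\mu:=(P-\nu)/m$ has mass $1$ and
$f_\mu=f_{R_\infty}\in\Ek$, which is excluded. So $R\in\Prob$, and $R=P$ because
$k$ is characteristic.

Assume \eqref{eq:unique}. Then $k$ is characteristic. Suppose that
$f_\mu=f_{R_\infty}$, where $\mu(\X)=1$ and $R_\infty$ is at infinity. As in the
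proof of Theorem~\ref{thm:old}, we use the Jordan decomposition
$\mu=\mu_+-\mu_-$. Let $a:=\mu_+(\X)=1+\mu_-(\X)$, and put
\[
P:=\mu_+/a\in\Prob,\qquad R:=(\mu_-+R_\infty)/a\in\Prob(\Xb).
\]
Then $f_R=f_P$. But $R(K)\le1-1/a$ for every compact $K\subset\X$, whereas $P$
is Radon on $\X$. So $R\ne P$, contradicting \eqref{eq:unique}.
\end{proof}

On a locally compact space, the criterion can be stated without any
compactification. Write $\limsup_\infty h:=\inf_K\sup_{\X\setminus K}h$, where $K$
runs over the compact subsets of $\X$.

\begin{corollary}\label{cor:lch}
Let $\X$ be locally compact and not compact, and let $k$ be bounded and
continuous. Then
\begin{equation}\label{eq:hull}
\Ek=\bigcap_{K\text{ compact}}\overline{\operatorname{conv}}\,\{k_x:x\notin K\}.
\end{equation}
Moreover, $k$ metrizes weak convergence if and only if, for every non-zero
$\mu\in\M$ with $\mu(\X)\ge0$, there is $h\in\Hk$ such that
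$\mu(h)>\mu(\X)\limsup_\infty h$.
\end{corollary}

\begin{proof}
A dense locally compact subspace of a Hausdorff space is open, so
$\Xb\setminus\X$ is compact. By inner regularity, the measures at infinity are
those carried by this set. Hence $\Ek$ is convex and weakly compact, and
\[
\max_{e\in\Ek}\langle e,h\rangle_k=\max_{\Xb\setminus\X}h
=\limsup\nolimits_\infty h\qquad(h\in\Hk).
\]
For the second equality, note that $\Xb\setminus\X$ lies in the closure of every
$\X\setminus K$, and that $\{h\ge t\}$ is a compact subset of $\X$ whenever
$t>\max_{\Xb\setminus\X}h$. By the Hahn--Banach theorem, both sides of
\eqref{eq:hull} therefore consist of the $e$ such that
$\langle e,h\rangle_k\le\limsup_\infty h$ for all $h\in\Hk$. The condition in the
last claim now says that $f_\mu\neq0$ if $\mu(\X)=0$, and that $f_\mu\notin\Ek$ if
$\mu(\X)=1$. This is Theorem~\ref{thm:main}(ii).
\end{proof}

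\begin{example}[Arcsine kernel]
On $\X=\R^d$, let $u(x):=(1,x)/\sqrt{2+|x|^2}\in\R^{1+d}$ and
$k(x,y):=\arcsin\langle u(x),u(y)\rangle$. Up to a factor, this is the covariance
of an infinitely wide network with error function units \citep{williams98}. The
limits of $k_x$ at infinity depend on the direction, so Theorem~\ref{thm:old}
does not apply. Nevertheless $k$ metrizes weak convergence.

Indeed, identify $\X$ with $u(\X)$. Its closure $\Xb$ adds the unit vectors with
first coordinate $0$, and is adapted. Let $f_R=f_P$ and $\sigma:=R-P$. Then
$\iint\arcsin\langle u,v\rangle\dd\sigma(u)\dd\sigma(v)=0$. The odd Taylor
coefficients of $\arcsin$ are positive and summable, and the even ones vanish.
So $\sigma$ annihilates all odd polynomials, and hence all odd continuous
functions on $\Xb\cup(-\Xb)$. Every compactly supported continuous function on
$\X$ extends to such a function. Thus $R$ agrees with $P$ on $\X$, which forces
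$R=P$ and proves \eqref{eq:unique}.
\end{example}

\section{Radial kernels when $\X$ need not be locally compact}
\label{sec:radial}

By a theorem of \citet{schoenberg38a}, the non-constant continuous radial kernels
on an infinite dimensional real Hilbert space are exactly the functions
$\varphi(\|x-y\|^2)$ with
\begin{equation}\label{eq:phi}
\varphi(s)=\int_{[0,\infty)}e^{-ts}\dd\tau(t),\qquad
\tau\text{ finite and non-negative},\quad\tau((0,\infty))>0 .
\end{equation}
Gaussian, Laplacian, Mat\'ern and inverse multiquadric kernels are all of this
form. On a separable Hilbert space they are \ispd\
\citep[Thm.~3.1 and Cor.~3.2]{ziegel24}. We use this fact for the Gaussian
kernel.

\begin{theorem}\label{thm:radial}
Let $T$ be a continuous map from $\X$ to a real Hilbert space $H$, and let
$\varphi$ be as in \eqref{eq:phi}. Then $k(x,y):=\varphi(\|Tx-Ty\|^2)$ metrizes
weak convergence if and only if $T$ is a homeomorphism onto its image. In
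particular, $\varphi(\|x-y\|^2)$ metrizes weak convergence on every real Hilbert
space.
\end{theorem}

In infinite dimension, mass can leave all compact sets while staying bounded,
for instance along an orthonormal sequence. The Gaussian kernel does not tend to
$0$ along such a sequence. The point of the proof is that escaping mass has the
same embedding as a strictly smaller amount of mass inside $H$.

\begin{proof}
\emph{Step 1: the Gaussian kernel.} Let $\X=H$ be separable and
$k(x,y)=e^{-\|x-y\|^2}$. Let
\[
Y:=\{(u,r)\in H\times[0,\infty):\|u\|\le r\},
\]
where $H$ carries its weak topology. The sets $\{r\le c\}$ are compact, so $Y$ is
a locally compact Hausdorff space. A net converges in norm if and only if it
converges weakly and its norms converge to the norm of the limit. Hence
$x\mapsto(x,\|x\|)$ identifies $\X$ with the subspace $\{r=\|u\|\}$ of $Y$. Let
$\Xb$ be its closure in the one-point compactification $Y\cup\{\infty\}$. The
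function $k_y$ extends continuously to $Y$ by
\[
k_y(u,r)=e^{-\|y\|^2+2\langle y,u\rangle-r^2}=w(u,r)\,k(y,u),
\qquad w(u,r):=e^{\|u\|^2-r^2}.
\]
The extension is at most $e^{-(r-\|y\|)^2}$, so it tends to $0$ at $\infty$.
Thus $\Xb$ is adapted. Put $w(\infty):=0$. Then $w$ is Borel, $0\le w\le1$, and
$\{w=1\}=\X$. The map $(u,r)\mapsto u$ is Borel for the norm topology of $H$,
because closed balls are weakly closed and generate the Borel sets of $H$.

Now let $f_R=f_P$ with $R\in\Prob(\Xb)$ and $P\in\Prob$. Let $\nu\in\M$ be the
image of the measure $wR$ under $(u,r)\mapsto u$. For every $y$ we have
$f_\nu(y)=R(k_y)=f_P(y)$. Since $k$ is \ispd, $\nu=P$. Comparing masses gives
$R(w)=1$, so $R$ is carried by $\X$, and then $R=\nu=P$. By
Lemma~\ref{lem:target}, $k$ metrizes weak convergence. By scaling, so does
$\kappa_t(x,y):=e^{-t\|x-y\|^2}$ for every $t>0$.

\emph{Step 2: sufficiency.} Let $T$ be a homeomorphism onto its image, and let
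$d_k(P_n,P)\to0$. The Radon measures $Q_n:=T_\#P_n$ and $Q:=T_\#P$ are all carried
by one separable closed subspace of $H$. By Fubini's theorem on that subspace,
\[
d_k(P_n,P)^2=\int d_{\kappa_t}(Q_n,Q)^2\dd\tau(t).
\]
So every subsequence has a further subsequence along which
$d_{\kappa_t}(Q_n,Q)\to0$ for $\tau$-almost every $t$, and in particular for some
$t>0$. Along it, $Q_n\to Q$ weakly by Step~1. Hence the whole sequence $(Q_n)$
converges weakly to $Q$, and $P_n\to P$ weakly by (S). Lemma~\ref{lem:cont} gives
the reverse implication.

\emph{Step 3: necessity.} Suppose that $k$ metrizes weak convergence and that
$Tx_\alpha\to Tx$. Then
$d_k(\delta_{x_\alpha},\delta_x)^2=2\varphi(0)-2\varphi(\|Tx_\alpha-Tx\|^2)\to0$.
So $\delta_{x_\alpha}\to\delta_x$ weakly, which means that $x_\alpha\to x$. Thus
$T$ is injective and its inverse is continuous.
\end{proof}

For example, consider the kernel $e^{-\|Tx-Ty\|^2/2}$ of \citet{wynne22}, with $T$
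a bounded operator on a separable Hilbert space. It is characteristic whenever
$T$ is injective, but it metrizes weak convergence exactly when $T$ is bounded
below. Here are two further consequences.

\begin{corollary}\label{cor:metrizable}
\leavevmode
\begin{enumerate}
\item If $(\X,\rho)$ is a metric space of negative type, such as $L^p$ with
$1\le p\le2$, and $\varphi$ is as in \eqref{eq:phi}, then $\varphi(\rho(x,y))$
metrizes weak convergence.
\item There is a bounded kernel on $\X$ that metrizes weak convergence if and
only if $\X$ is metrizable.
\end{enumerate}
\end{corollary}

\begin{proof}
(i) Negative type means that $\rho(x,y)=\|Tx-Ty\|^2$ for some map $T$ into a
Hilbert space \citep{schoenberg38b}. Such a $T$ is a homeomorphism onto its image.

(ii) If $k$ metrizes weak convergence, then $d_k(\delta_x,\delta_y)$ metrizes $\X$.
Conversely, every metric space is homeomorphic to a subset of a Hilbert space
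\citep{dowker47,stone48}, and Theorem~\ref{thm:radial} applies.
\end{proof}

Theorem~\ref{thm:radial} might suggest that Theorem~\ref{thm:old} extends to
Hilbert spaces if one reads ``vanishing at infinity'' as ``vanishing at large
distances''. This is false, even for translation invariant kernels. The
counterexample is an infinite dimensional version of the space-time covariances
of \citet{gneiting02}.

\begin{proposition}\label{prop:gneiting}
On the Hilbert space $\X=\R\times\ell^2$, let $k(z,z'):=\psi(z-z')$, where
\[
\psi(s,x):=\frac1{\sqrt{1+\|x\|^2}}\exp\Big(-\frac{s^2}{2(1+\|x\|^2)}\Big).
\]
Then $k$ is a bounded, continuous, \ispd\ kernel, and $\psi(z)\to0$ as
$\|z\|\to\infty$. But $k$ does not metrize weak convergence.
\end{proposition}

\begin{proof}
Boundedness, continuity and decay are clear. Let $\gamma$ be the standard normal
law on $\R$. Then $\psi(s,x)=\int e^{i\omega s}e^{-\omega^2\|x\|^2/2}\dd\gamma(\omega)$,
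so $k$ is a kernel. For $\mu\in\M$, define complex measures on $\ell^2$ by
$\mu_\omega(A):=\int_{\R\times A}e^{i\omega s}\dd\mu(s,x)$. With $\kappa_t$ as
above,
\[
\|\mu\|_k^2=\int\Big(\|\operatorname{Re}\mu_\omega\|_{\kappa_{\omega^2/2}}^2
+\|\operatorname{Im}\mu_\omega\|_{\kappa_{\omega^2/2}}^2\Big)\dd\gamma(\omega).
\]
If this vanishes, then $\mu_\omega=0$ for almost every $\omega$. So for each Borel
set $A$, the Fourier transform of $\mu(\cdot\times A)$ is zero almost everywhere,
and everywhere by continuity. Hence $\mu=0$, and $k$ is \ispd

Let $(v_j)$ be orthonormal in $\ell^2$. Put
$P_n:=\frac1n\sum_{j=1}^n\delta_{(0,v_j)}$ and $P:=\gamma\otimes\delta_0$. Direct
computation gives
\[
\|P_n\|_k^2=\frac1n+\frac{1-1/n}{\sqrt3},\qquad
\langle f_{P_n},f_P\rangle_k=\int\frac{e^{-s^2/4}}{\sqrt2}\dd\gamma(s)
=\frac1{\sqrt3},\qquad\|P\|_k^2=\frac1{\sqrt3}.
\]
Thus $d_k(P_n,P)^2=(1-1/\sqrt3)/n\to0$. But the function $\min(1,\|x\|)$ has
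integral $1$ under every $P_n$ and $0$ under $P$.
\end{proof}

\section{Translation invariant kernels when $\X=\R^d$ and $\Hk\not\subset\Cz$}
\label{sec:stationary}

Write $\hat\mu(\omega):=\int e^{i\omega\cdot x}\dd\mu(x)$. By Bochner's theorem,
the continuous translation invariant kernels on $\R^d$ are the functions
$k(x,y)=\hat\Lambda(x-y)$, where the \emph{spectral measure} $\Lambda$ is finite,
non-negative and symmetric. Then $\|\mu\|_k=\|\hat\mu\|_{L^2(\Lambda)}$. The kernel
is characteristic if and only if $\supp\Lambda=\R^d$ \citep[Thm.~9]{sri10}. In
that case it is also \ispd, because $\hat\mu$ is continuous.

We say that a sequence $(R_n)$ in $\Prob$ \emph{escapes} if $R_n(K)\to0$ for every
compact $K$. We say that a finite non-negative measure $\Lambda$ \emph{leaks} if
there are $P\in\Prob$ and an escaping sequence $(R_n)$ such that
$\hat R_n\to\hat P$ in $L^2(\Lambda)$.

\begin{theorem}\label{thm:stationary}
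Let $k$ be a continuous translation invariant kernel on $\R^d$ with spectral
measure $\Lambda$.
\begin{enumerate}
\item The kernel $k$ metrizes weak convergence if and only if $\supp\Lambda=\R^d$
and $\Lambda$ does not leak.
\item If $\Lambda$ leaks, then so does every spectral measure whose restriction to
some neighborhood of $0$ is absolutely continuous with respect to $\Lambda$.
\item Suppose that $\Lambda=\Lambda_0+\Lambda_1$, where $\Lambda_0$ and $\Lambda_1$
are spectral measures, $\hat\Lambda_0\in\Cz$, and $\Lambda_1$ is purely atomic.
Then $k$ metrizes weak convergence if and only if
\[
\supp\Lambda=\R^d\qquad\text{and}\qquad0\in\supp\Lambda_0 .
\]
\end{enumerate}
\end{theorem}

Part (i) says that a characteristic kernel of this type can only fail in the
worst way: some sequence converges in MMD while \emph{all} of its mass escapes.
By (ii), this depends only on the null sets of $\Lambda$ near the origin. By the
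Riemann--Lebesgue lemma, (iii) covers every $\Lambda$ without singular continuous
part. Its case $\Lambda_1=0$ follows from Theorem~\ref{thm:old}. Its case
$\Lambda_0=0$ is the classical recurrence of almost periodic functions, and we do
not claim it as new.

To illustrate (iii), let $A$ be an atomic spectral measure with dense atoms,
$\gamma$ the standard normal law, and $B$ any ball centered at $0$. Then
$A+\gamma|_B$ gives a metrizing kernel and $A+\gamma|_{\R^d\setminus B}$ does not,
however small $B$ is.

Theorem~\ref{thm:main} produces a signed measure, whereas (i) asks for a
probability measure. The next lemma bridges the gap.

\begin{lemma}\label{lem:positive}
For every $\mu\in\M$ with $\mu(\R^d)=1$, there is $Q\in\Prob$ such that
$\mu*Q\in\Prob$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:positive}]
Write $\mu=\mu_1+\mu_2$, where $\mu_1$ is carried by a ball $\{|x|\le r\}$ and
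$|\mu_2|(\R^d)\le1/4$. Then $\mu_1(\R^d)\ge3/4$. Let $q(x):=e^{-\epsilon|x|}$. For
$|y|\le r$ we have $|q(x-y)-q(x)|\le(e^{\epsilon r}-1)q(x)$. So $\mu_1*q\ge q/2$
if $\epsilon>0$ is small enough. The measure $\sigma:=\sum_{j\ge0}(2|\mu_2|)^{*j}$
is finite and satisfies $|\mu_2|*\sigma\le\sigma/2$. Therefore
\[
\mu*q*\sigma\ \ge\ \tfrac12\,q*\sigma-q*|\mu_2|*\sigma\ \ge\ 0 .
\]
Let $Q$ be the probability measure with density proportional to $q*\sigma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stationary}]
Note first that if $(R_n)$ escapes and $Q\in\Prob$, then $(R_n*Q)$ escapes. Indeed,
$R_n*Q(K)=\int R_n(K-y)\dd Q(y)\to0$ by dominated convergence.

(i) A metrizing kernel is characteristic, and an escaping sequence has no weak
limit in $\Prob$. So both conditions are necessary. Conversely, suppose that
$\supp\Lambda=\R^d$ and that $k$ does not metrize weak convergence. By
Theorem~\ref{thm:main}(ii), $f_\mu\in\Ek$ for some $\mu\in\M$ of mass $1$. By
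\eqref{eq:hull}, there are $R_n\in\Prob$, carried by $\{|x|>n\}$, such that
$\hat R_n\to\hat\mu$ in $L^2(\Lambda)$. Take $Q$ from Lemma~\ref{lem:positive}.
Then $(R_n*Q)$ escapes, $\mu*Q\in\Prob$, and $\hat R_n\hat Q\to\hat\mu\hat Q$ in
$L^2(\Lambda)$. So $\Lambda$ leaks.

(ii) Let $(R_n)$ escape with $\hat R_n\to\hat P$ in $L^2(\Lambda)$, and let
$\Lambda'|_U\ll\Lambda$ for an open set $U\ni0$. The functions
$|\hat R_n-\hat P|\le2$ tend to $0$ in $\Lambda$-measure, hence in
$\Lambda'|_U$-measure, hence in $L^2(\Lambda'|_U)$. Choose $Q\in\Prob$ with
$\hat Q=0$ outside $U$, for example a rescaled product of Fej\'er densities. Then
$\hat R_n\hat Q\to\hat P\hat Q$ in $L^2(\Lambda')$, so $\Lambda'$ leaks.

(iii) By (i), it suffices to show that $\Lambda$ leaks if and only if
$0\notin\supp\Lambda_0$. Suppose that $(R_n)$ escapes and $\hat R_n\to\hat P$ in
$L^2(\Lambda)$. Since $\hat\Lambda_0*P\in\Cz$,
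\[
\int|\hat P|^2\dd\Lambda_0=\lim_n\int\hat R_n\overline{\hat P}\dd\Lambda_0
=\lim_nR_n(\hat\Lambda_0*P)=0 .
\]
As $\hat P$ is continuous and $\hat P(0)=1$, we get $0\notin\supp\Lambda_0$.

Conversely, let $0\notin\supp\Lambda_0$. By (ii), it suffices to show that
$\Lambda_1$ leaks. Fix $v\ne0$ in $\R^d$. By a diagonal argument, there are
integers $m_n$ with $m_{n+1}-m_n\to\infty$ such that $e^{im_n\omega\cdot v}$
converges for every atom $\omega$ of $\Lambda_1$. Put $x_n:=(m_{n+1}-m_n)v$. Then
$(\delta_{x_n})$ escapes, and $e^{i\omega\cdot x_n}\to1$ at every atom. So
$\hat\delta_{x_n}\to\hat\delta_0$ in $L^2(\Lambda_1)$.
\end{proof}

\section{General spectral measures: no Borel criterion exists}
\label{sec:nonborel}

One may hope to extend Theorem~\ref{thm:stationary}(iii) to all spectral measures,
perhaps through local dimensions of $\Lambda$ or the size of $\hat\Lambda$ at
infinity. We show that this is impossible. Let $\mathcal S$ be the Polish space of
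symmetric probability measures on $\R$, with the weak topology.

\begin{theorem}\label{thm:nonborel}
The set of $\Lambda\in\mathcal S$ whose kernel $\hat\Lambda(x-y)$ metrizes weak
convergence is co-analytic but not Borel.
\end{theorem}

Any condition built from countably many values $\hat\Lambda(x)$ and masses
$\Lambda(B)$ by countably many limits, suprema, comparisons and logical operations
defines a Borel set. Having full support is such a condition, and so is
$\hat\Lambda\in\Cz$. By Theorem~\ref{thm:nonborel}, no such condition is equivalent
to metrization. The result is in the spirit of the theorem of Kaufman and Solovay
that the closed sets of uniqueness for trigonometric series do not form a Borel
family \citep[see][]{kechris87}.

We will encode trees into measures. Let $\N=\{1,2,\dots\}$. A \emph{tree} is a set
$T$ of finite sequences in $\N$ that contains the empty sequence and all initial
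segments of its elements. With pointwise convergence of indicator functions, the
trees form a compact metrizable space. A \emph{branch} of $T$ is an infinite
sequence whose finite initial segments all lie in $T$. The only fact that we need
is that the set of trees with a branch is not Borel \citep[Thm.~27.1]{kechris95}.

\paragraph{The functions $g_z$.}
Let $Z:=(\N\cup\{\infty\})^{\N}$, a compact metrizable space. We view a finite
sequence as a point of $Z$ by padding it with $\infty$. For $z\in Z$ and
$\omega\in\R$, let
\[
g_z(\omega):=\sum_{j:\,z_j<\infty}2^{-j}e^{-z_j|\omega|},\qquad
\eta(z):=\sum_{j:\,z_j=\infty}2^{-j}.
\]
Then $0\le g_z\le1-\eta(z)$, and $(z,\omega)\mapsto g_z(\omega)$ is continuous on
$Z\times(0,\infty)$. If $\eta(z)=0$, then $g_z$ is the Fourier transform of a
probability measure, namely a mixture of Cauchy laws.

\paragraph{The measures $\lambda_T$.}
We use random digits, as in classical constructions of singular measures, but we
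let the bias of each digit depend on the position reached earlier. Fix an
enumeration $s^{(2)},s^{(3)},\dots$ of all finite sequences in $\N$. Given a tree
$T$, let $z^{(n)}:=s^{(n)}$ if $s^{(n)}\in T$, and let $z^{(n)}$ be the empty
sequence otherwise. For digits $D_n\in\{0,\dots,n-1\}$, $n\ge2$, put
\[
W_0:=W_1:=0,\qquad W_n:=\sum_{j=2}^n\frac{D_j}{j!},\qquad W:=\lim_nW_n .
\]
Then $0\le W-W_n\le1/n!$ for all $n\geq1$. Let $\F_n$ be the $\sigma$-algebra
generated by $D_2,\dots,D_n$. We draw the digits successively: given $\F_{n-1}$,
the law of $D_n$ is
\[
p_n\,\delta_0+(1-p_n)\operatorname{Unif}\{0,\dots,n-1\},\qquad
p_n:=g_{z^{(n)}}(W_{n-2}).
\]
Let $\lambda_T$ be the law of $W$. The proof of Theorem~\ref{thm:nonborel} rests on
three lemmas. The first records elementary properties of $\lambda_T$. The other
two show that leaking detects branches.

\begin{lemma}\label{lem:basic}
The measure $\lambda_T$ has support $[0,1]$, has no atom at $0$, and depends weakly
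continuously on $T$.
\end{lemma}

\begin{lemma}\label{lem:branch}
If $T$ has a branch, then $\lambda_T$ leaks.
\end{lemma}

\begin{lemma}\label{lem:nobranch}
If $\lambda_T$ leaks, then $T$ has a branch.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
Each $z^{(n)}$ is a finite sequence, so $p_n<1$, and every finite string of digits
has positive probability. Hence $W_n$ takes each value $j/n!$, $0\le j<n!$, with
positive probability, and the support is $[0,1]$. For the infinitely many $n$ such
that $s^{(n)}$ has length one, we have $p_n\le1/2$ and thus
$\Pr(D_n=0\mid\F_{n-1})\le3/4$. So $\Pr(W=0)=0$. Finally, the law of $W_n$ depends
only on which of $s^{(2)},\dots,s^{(n)}$ belong to $T$, and $|W-W_n|\le1/n!$. This
gives continuity.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:branch}]
Let $z$ be a branch, so that $g_z=\hat P$ for some $P\in\Prob$. Let $s^{(n_m)}$ be
the initial segment of $z$ of length $m$, and put $x_m:=2\pi(n_m-1)!$. The $n_m$
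are distinct, so $n_m\to\infty$ and $x_m\to\infty$. Write $n=n_m$. Since
$(n-1)!\,W_{n-1}$ is an integer, and since the $n$-th roots of unity sum to $0$,
\[
\big|e^{ix_mW}-e^{2\pi iD_n/n}\big|\le\frac{2\pi}n
\qquad\text{and}\qquad
\E\big[e^{2\pi iD_n/n}\mid\F_{n-1}\big]=p_n .
\]
Moreover $|p_n-g_z(W_{n-2})|\le2^{-m}$ and $g_z$ is continuous, so
$p_{n_m}\to g_z(W)$ pointwise. It follows that
\[
\E\big[Ve^{ix_mW}\big]\longrightarrow\E\big[Vg_z(W)\big]
\]
whenever $V$ is a function of finitely many digits. By density, the same holds for
every square integrable function $V$ of the digits, and in particular of $W$. Thus
$\hat\delta_{x_m}\to\hat P$ weakly in the Hilbert space $L^2(\lambda_T)$. By Mazur's
lemma, for each $l$ there is a convex combination $R_l$ of the $\delta_{x_m}$,
$m\ge l$, with $\|\hat R_l-\hat P\|_{L^2(\lambda_T)}\le1/l$. The sequence $(R_l)$
escapes.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:nobranch}]
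For $|x|\ge\pi$, let $n(x)$ be the integer $n\ge2$ with
$\pi(n-1)!\le|x|<\pi\,n!$. For $|x|<\pi$, put $n(x):=2$.

\emph{Step 1: one digit damps each frequency.} We claim that, for $|x|\ge\pi$ and
$n=n(x)$,
\begin{equation}\label{eq:digit}
\big|\E[e^{ixW}\mid\F_{n-1}]\big|\le1-\frac{1-p_n}4+\frac\pi{n+1}.
\end{equation}
Replacing $W$ by $W_{n+1}$ costs at most $|x|/(n+1)!\le\pi/(n+1)$. Now
\[
e^{ixW_{n+1}}=e^{ixW_{n-1}}\;e^{ixD_n/n!}\;e^{ixD_{n+1}/(n+1)!}.
\]
The conditional expectation of the last factor given $\F_n$ is a function of
$p_{n+1}$, hence of $W_{n-1}$. So it is $\F_{n-1}$-measurable, and its modulus is at
most $1$. With $t:=|x|/n!\in[\pi/n,\pi)$, we obtain
\[
\big|\E[e^{ixW_{n+1}}\mid\F_{n-1}]\big|
\le\big|\E[e^{itD_n}\mid\F_{n-1}]\big|
\le p_n+(1-p_n)\frac{|\sin(nt/2)|}{n\sin(t/2)} .
\]
For $n\ge2$ we have $n\sin(t/2)\ge n\sin(\pi/(2n))\ge\sqrt2>4/3$. This proves
\eqref{eq:digit}.

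\emph{Step 2: localization at the origin.} Fix $m\ge2$. Let $\E_m$ denote
expectation conditional on the event $\{W_m=0\}\in\F_m$, which has positive
probability. Put
\[
G_m(z):=\E_m[1-g_z(W)]\ \ge\ \eta(z).
\]
By Lemma~\ref{lem:basic}, $W>0$ almost surely, so $G_m$ is continuous on $Z$. For
the same reason, $\sup_z|g_z(W_{n-2})-g_z(W)|\to0$ almost surely as $n\to\infty$,
by uniform continuity on $Z\times[W/2,1]$. Hence
$\E_m[1-p_n]-G_m(z^{(n)})\to0$. For $n(x)>m$, we can average \eqref{eq:digit} over
$\{W_m=0\}$, which gives
\begin{equation}\label{eq:local}
\big|\E_m[e^{ixW}]\big|\le1-\tfrac14G_m\big(z^{(n(x))}\big)+o(1)
\qquad\text{as }|x|\to\infty,\ m\text{ fixed}.
\end{equation}

\emph{Step 3: extracting a branch.} Let $(R_l)$ escape, with $\hat R_l\to\hat P$ in
$L^2(\lambda_T)$ for some $P\in\Prob$. Let $\theta_l$ be the image of $R_l$ under
$x\mapsto z^{(n(x))}$. It is a probability measure on the closure $\overline T$ of
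$T$ in $Z$. As $\overline T$ is compact and metrizable, we may assume that
$\theta_l$ converges weakly to a probability measure $\theta$ on $\overline T$.
Note that $\theta$ does not depend on $m$.

The conditional law of $W$ given $\{W_m=0\}$ is bounded by a multiple of
$\lambda_T$. So by Fubini's theorem, \eqref{eq:local} and the escape of $(R_l)$,
\[
\big|\E_m[\hat P(W)]\big|=\lim_l\Big|\int\E_m[e^{ixW}]\dd R_l(x)\Big|
\le1-\tfrac14\,\theta(G_m)\le1-\tfrac14\,\theta(\eta).
\]
On $\{W_m=0\}$ we have $0\le W\le1/m!$, so the left-hand side tends to
$\hat P(0)=1$ as $m\to\infty$. Hence $\theta(\eta)=0$, and some $z\in\overline T$ has
only finite coordinates. The points of $\N$ are isolated in $\N\cup\{\infty\}$. So
each finite initial segment of $z$ is an initial segment of an element of $T$, and
therefore lies in $T$. Thus $z$ is a branch.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nonborel}]
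Let $\mathcal G\subset\mathcal S$ be the set in question. The map
$(\Lambda,P,Q)\mapsto\int|\hat P-\hat Q|^2\dd\Lambda$ is weakly continuous, because
it is a linear combination of integrals of $\cos(\omega(x-y))$ against product
measures. By Lemma~\ref{lem:cont}, $\mathcal S\setminus\mathcal G$ is the projection
of the Borel set
\[
\big\{(\Lambda,P,(P_n))\in\mathcal S\times\Prob\times\Prob^{\N}:\
\hat P_n\to\hat P\text{ in }L^2(\Lambda),\ P_n\not\to P\text{ weakly}\big\}.
\]
So $\mathcal G$ is co-analytic.

Fix $\Gamma\in\mathcal S$ with support $\{|\omega|\ge1\}$. Let $\check\lambda_T$ be the
reflection of $\lambda_T$, and put $\Lambda_T:=(\lambda_T+\check\lambda_T+\Gamma)/3$.
By Lemma~\ref{lem:basic}, $T\mapsto\Lambda_T$ is a continuous map into $\mathcal S$,
and $\supp\Lambda_T=\R$. Since $|\hat R-\hat P|$ is an even function, $\lambda_T$ leaks
if and only if $\lambda_T+\check\lambda_T$ does. By Theorem~\ref{thm:stationary}(ii),
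this happens if and only if $\Lambda_T$ leaks. Theorem~\ref{thm:stationary}(i) and
Lemmas~\ref{lem:branch} and~\ref{lem:nobranch} now give
\[
\Lambda_T\notin\mathcal G\quad\Longleftrightarrow\quad T\text{ has a branch}.
\]
If $\mathcal G$ were Borel, the set of trees with a branch would be Borel, which it
is not.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

A bounded continuous kernel metrizes weak convergence exactly when it separates
probability measures and never confuses a unit of mass at infinity with a signed
measure of total mass one. This holds on every completely regular Hausdorff space,
and it contains the compact and the $\Cz$ characterizations of \citet{simon23}. For
functional data, it shows that the usual radial kernels detect weak convergence
with no tightness assumption, while other \ispd\ kernels that decay at large
distances may not. For translation invariant kernels on $\R^d$, it gives an explicit
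test in the absence of singular continuous spectrum, and some such restriction is
unavoidable for a Borel test. For unbounded kernels we have characterized only
convergence control to a given target, through one-sided approximation. Deriving
sharp conditions on Stein kernels from that criterion is a natural next step.

\end{document}
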